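# BEYOND THE UNIVARIATE RATE IN ADDITIVE REGRESSION WITH HETEROSCEDASTIC HILBERTIAN RESPONSES

Claude

*Autonomous unpublished manuscript*

Smooth backfitting estimates each component of a Hilbertian additive model at the univariate rate. This paper shows that the rate can be beaten, and that the minimax oracle property can fail, when the response is infinite dimensional and its covariance operator depends on the predictors. We consider Gaussian errors, periodic Sobolev components of order $s$ and a known design density bounded away from zero and infinity. Minimax risks are taken with the covariance known. For a class of error curves whose phase is shifted by the sum of $q$ predictors, we determine the order of the minimax integrated squared error. For a Brownian bridge and $s=2$, it is $n^{-4/5}$, $n^{-1}\log n$ and $n^{-4/3}$ for $q=1$, $q=2$ and $q\ge3$, respectively. An oracle who knows the other components attains $n^{-4/3}$ already for $q=2$. With at least two predictors, such effects are generic among smooth covariances in the sense of Baire. Generically, an estimator that does not know the covariance has risk $o(n^{-2s/(2s+1)})$. Along subsequences, the minimax risk nearly reaches the noiseless rate $n^{-2s}$, which cannot be improved, and the oracle gains a factor of nearly $n^{2s-1}$. For smooth injective covariances, none of this can happen with one predictor or with a finite-dimensional response.

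*MSC2020 subject classifications.* Primary 62G08; secondary 62C20, 62R10.

*Key words and phrases.* Additive models, functional responses, heteroscedasticity, minimax rates, oracle property, Cameron–Martin space.

**1. Introduction.** When the response in a regression is a curve or a density, the error has a covariance operator rather than a variance. This operator can change with the predictors in ways that have no counterpart on the real line. We study what such changes do to the difficulty of estimating an additive model.

Let $\mathbb H$ be a real separable Hilbert space. We observe $n$ independent copies of a predictor $X=(X_1,\dots,X_d)\in[0,1]^d$ and a response $Y\in\mathbb H$ that follow

$$Y=m_0+\sum_{j=1}^d m_j(X_j)+\epsilon,\qquad \mathrm E(\epsilon\mid X)=0. \tag{1.1}$$

Two principles govern this model when $\mathbb H=\mathbb R$. The optimal rate for each component is the univariate one [15], and a component can be estimated as well as if the others were known [6]. We call the second principle the *minimax oracle property*. Efromovich [3] showed that both survive heteroscedasticity: a variance function bounded away from zero and infinity changes only the minimax constant. For a recent treatment of the homoscedastic model through Le Cam equivalence, see [10].

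Jeon and Park [8] extended the smooth backfitting method of [12] to (1.1). For twice differentiable components, their Theorem 4.1 gives an integrated squared error of order $n^{-4/5}$ in the interior. Their Theorem 4.3 gives the same limiting covariance as that of an oracle kernel smoother. Later extensions, such as [7] and [9], also aim at the rates of one-component regression. The conditions of [8] allow the covariance operator of $\epsilon$ to depend on $X$ almost arbitrarily. We know of no result that decides whether the univariate rate is optimal for such an error, or whether the minimax oracle property holds.

We show that both answers can be negative. Take $\mathbb H=L^2[0,1]$ and let the error be a Brownian bridge shifted circularly by $X_1+\dots+X_d$. Its covariance operator is injective, and its eigenvalues do not depend on $X$. Suppose that the design density is known and bounded away from zero and infinity. Over a periodic Sobolev ball of order two, the minimax integrated squared error for $m_1$ then has the following order.

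| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Other components unknown | $n^{-4/5}$ | $n^{-1}\log n$ | $n^{-4/3}$ |
| Other components known | $n^{-4/5}$ | $n^{-4/3}$ | $n^{-4/3}$ |

Thus estimation becomes easier as predictors are added. The oracle property holds for one predictor, fails for two and returns for three. Smooth backfitting cannot improve on $n^{-4/5}$ in any of these cases. Section 3 finds the rates for every Sobolev order and every positive, nonincreasing, summable error spectrum.

The example is not isolated. In Section 4 we consider all smooth Gaussian covariance structures on an infinite-dimensional $\mathbb H$, with $d\ge2$. Outside a meagre set, the univariate rate is suboptimal and the oracle property fails along a subsequence. Along another subsequence, the minimax risk is almost that of noiseless observations.

The explanation lies in the Cameron–Martin space of the error, which consists of the shifts that cannot be detected with certainty. In infinite dimension it is always a proper subspace, and it may move with the predictors. A change in $m_1$ is hard to detect only if it is close to these subspaces for most values of the other predictors. The subspaces may have only the origin in common. A joint change in two components may still be hard to detect, and this separates the statistician from the oracle.

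Several of our ingredients have earlier sources. Perfect detection of shifts underlies the near perfect classification of [2]. That dense operator ranges can meet trivially goes back to von Neumann; see [5]. The iteration in our upper bounds is the multilevel Monte Carlo scheme of [16] and [11], and the noiseless rate is known from [13] and [11]. Our lower bounds use Gaussian priors as in [14]. The estimator in Theorem 4.1(ii) is an operator version of the weighted estimators of [3] and [4]. All proofs are in the Supplementary Material that follows Section 5.

**2. Minimax risks.** Throughout, $s\ge1$ is an integer and $\beta=2s/(2s+1)$. Positive constants $c$ and $C$ do not depend on $n$ or on the regression map. We write $x_n\lesssim y_n$ if $x_n\le Cy_n$ for all large $n$, and $x_n\asymp y_n$ if also $y_n\lesssim x_n$. The norm $\|\cdot\|_2$ is the $L^2$ norm of an $\mathbb H$-valued map with respect to Lebesgue measure.

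2.1. *Model and risks.* We make the following assumptions.

CONDITION (A).

(A1) $X$ has a density $p$ with $c_p^{-1}\le p\le c_p$ on $[0,1]^d$.

(A2) Given $X=x$, the error is centered Gaussian with covariance operator $\Sigma(x)$, where $\Sigma$ is measurable and $\sup_x\operatorname{tr}\Sigma(x)<\infty$.

We write an additive map as $g(x)=g_0+\sum_jg_j(x_j)$ with $\int_0^1g_j=0$. This centering agrees with that of [8] when the marginals are uniform. Let $e_k(u)=\exp(2\pi\mathrm iku)$. For a map $f=\sum_{k\ne0}\theta_ke_k$ with coefficients in the complexification of $\mathbb H$, put $|f|_s^2=\sum_k|k|^{2s}\|\theta_k\|^2$. Define

$$\mathcal M=\{m\text{ additive}:\ \|m_0\|\le1,\ |m_j|_s\le1\text{ for }1\le j\le d\},$$

$$R_n=\inf_{\hat m_1}\sup_{m\in\mathcal M}\mathrm E\|\hat m_1-m_1\|_2^2 .$$

The estimators may depend on $p$ and $\Sigma$. Randomizing them does not help, by Jensen's inequality. The oracle risk $R_n^{\rm ora}$ is defined in the same way over the subclass with $m_2=\dots=m_d=0$, which amounts to knowing these components.

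2.2. *Benchmarks.* The first result gives the range within which the risks can lie, and some cases in which the univariate rate cannot be improved.

PROPOSITION 2.1. *Assume that the condition (A) holds.*

(i) $n^{-2s}\lesssim R_n^{\rm ora}\le R_n\lesssim n^{-\beta}$.

(ii) *Suppose that $\Sigma$ is $C^\infty$ in operator norm and that $\Sigma(x)$ is injective for all $x$. If $d=1$ or $\dim\mathbb H<\infty$, then $R_n^{\rm ora}\asymp R_n\asymp n^{-\beta}$.*

(iii) *Suppose that $\inf_x\operatorname{tr}\Sigma(x)>0$. Then every estimator $\sum_iw_i(\cdot)Y_i$, with real weight functions that depend only on the design, has maximal risk at least $cn^{-\beta}$ over $\mathcal M$.*

By (2.8) of [8], part (iii) covers the smooth backfitting iterates for any bandwidths chosen without the responses.

**3. Phase-shifted errors.**

3.1. *The error process.* Let $\mathbb T=\mathbb R/\mathbb Z$ and $1\le q\le d$. Put $\tau(x)=x_1+\dots+x_q \pmod 1$.

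CONDITION (B). $\mathbb H=L^2(\mathbb T)$ and $\epsilon(t)=Z(t)-Z(\tau(X))$, where

$$Z(t)=\sum_{l\ge1}\sqrt{2\lambda_l}\,(\xi_l\cos2\pi lt+\xi_l'\sin2\pi lt).$$

The sequence $\lambda_1\ge\lambda_2\ge\dots>0$ is summable, and the $\xi_l,\xi_l'$ are independent standard normal variables, independent of $X$.

By stationarity, the error has the conditional law of $B(\cdot-\tau(X))$, where $B=Z-Z(0)$. For $\lambda_l=(2\pi l)^{-2}$, the process $B$ is the Brownian bridge. The condition (B) implies (A2) with a continuous $\Sigma$, and all the $\Sigma(x)$ are unitarily equivalent. They are also injective. Indeed, if $h$ has Fourier coefficients $h_l$, then

$$\langle\Sigma(x)h,h\rangle=\sum_{l\neq0}\lambda_{|l|}\,|h_l-h_0e_{-l}(\tau(x))|^2 .$$

This vanishes only if $|h_l|=|h_0|$ for all $l$, that is, if $h=0$. For a smooth $p$, the error satisfies the conditions (C1) and (D1) of [8].

3.2. *Rates of convergence.* Let $\Lambda(L)=\sum_{l>L}\lambda_l$ and define

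$$a_n=\inf_{L>0}\Big\{\Big(\frac Ln\Big)^{2s}+\frac{\Lambda(L)}L\Big\},\qquad b_n=\inf_{K>0}\Big\{K^{-2s}+\frac1n\sum_{l\ge1}\min(l,K)\lambda_l\Big\}.$$

Both sequences are $o(n^{-\beta})$, since $\Lambda(L)\to0$ and $\sum_l\min(l,K)\lambda_l=o(K)$.

THEOREM 3.1. *Assume that the conditions (A1) and (B) hold.*

(i) *If $q=1$, then $R_n\asymp R_n^{\rm ora}\asymp n^{-\beta}$.*

(ii) *If $q=2$, then $R_n\asymp a_n+b_n$ and $R_n^{\rm ora}\asymp a_n$.*

(iii) *If $q\ge3$, then $R_n\asymp R_n^{\rm ora}\asymp a_n$.*

For $s=2$, balancing the terms gives the following orders.

| $\lambda_l$ | $a_n$ | $b_n$ |
|---|---|---|
| $\asymp l^{-2\gamma}$, $1/2<\gamma<1$ | $n^{-4\gamma/(2+\gamma)}$ | $n^{-2/(3-\gamma)}$ |
| $\asymp l^{-2}$ | $n^{-4/3}$ | $n^{-1}\log n$ |
| $\asymp l^{-2\gamma}$, $\gamma>1$ | $n^{-4\gamma/(2+\gamma)}$ | $n^{-1}$ |
| $e^{-l}$ | $(n^{-1}\log n)^4$ | $n^{-1}$ |

In every row $b_n/a_n$ grows polynomially, so the minimax oracle property fails for $q=2$. The exponents of $a_n$ fill the whole interval $(4/5,4)$ left open by Proposition 2.1(i).

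REMARK 3.1. Each Fourier coefficient of $\epsilon$, taken alone, is Gaussian and independent of $X$. Every Fourier score of the response therefore follows an ordinary homoscedastic additive model, whose optimal rate is $n^{-\beta}$. The gain comes only from the dependence between the scores. The class $\mathcal M$ imposes no smoothness in $t$.

3.3. *The estimator.* Let $q\ge2$. The error vanishes at $t=\tau(X)$, so $F_m(X)$ is observed without noise, where $F_m(x)=m(x)(\tau(x))$. We make this evaluation precise in S.3. Expand

$$m(x)(t)=\sum_\iota\theta_\iota e_k(x_j)e_l(t),\qquad F_m=\sum_\iota\theta_\iota\chi_\iota,\qquad \chi_\iota(x)=e_k(x_j)e_l(\tau(x)).$$

Here $\iota=(j,k,l)$ with $l\in\mathbb Z$. Either $1\le j\le d$ and $k\ne0$, or $j=k=0$, in which case $e_k(x_j)$ means $1$.

If $q\ge3$, the characters $\chi_\iota$ are distinct. Indeed, $l$ is the frequency shared by at least two of the first $q$ coordinates, and it then determines $j$ and $k$. If $q=2$, the only coincidences are between $\iota=(j,k,l)$ with $j\in\{1,2\}$ and its *twin* $\iota'=(3-j,-k,k+l)$. The oracle uses only $j\le1$ and so has no twins.

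Given an additive pilot $\tilde m$ with coefficients $\tilde\theta_\iota$, and $N$ fresh observations, put

$$D_\iota=\frac1N\sum_i\frac{e_{-k}(X_{ij})}{p(X_i)}\langle Y_i-\tilde m(X_i),e_l\rangle,\qquad E_\iota=\frac1N\sum_i\frac{\overline{\chi_\iota(X_i)}}{p(X_i)}\{F_m(X_i)-F_{\tilde m}(X_i)\}.$$

Choose $K,L\ge1$. Set $\hat\theta_\iota=0$ for $|k|>K$. For $|k|\le K$, set

$$\hat\theta_\iota-\tilde\theta_\iota=\begin{cases}D_\iota&\text{if }|l|>L,\\ E_\iota&\text{if }|l|\le L\text{ and }\iota\text{ has no twin},\\ D_\iota&\text{if }|k|/2\le|l|\le L\text{ and }\iota\text{ has a twin},\\ E_\iota-D_{\iota'}&\text{if }|l|<|k|/2,\ |l|\le L\text{ and }\iota\text{ has a twin}.\end{cases}\tag{3.1}$$

Applying this update to batches of doubling size attains the rates in parts (ii) and (iii) of Theorem 3.1.

**4. Generic covariance operators.** Let $\mathcal S$ be the separable Fréchet space of $C^\infty$ maps $\sigma$ from $[0,1]^d$ to the Hilbert–Schmidt operators on $\mathbb H$. Each $\sigma\in\mathcal S$ defines an error satisfying (A2) through $\Sigma=\sigma\sigma^*$. A subset of $\mathcal S$ is *residual* if it contains a countable intersection of dense open sets.

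4.1. *Continuity and density.* For a fixed sample size, the minimax risks depend continuously on the covariance. Their rates do not.

PROPOSITION 4.1. *Assume (A1). For each $n$, both $R_n$ and $R_n^{\rm ora}$ are continuous functions of $\sigma\in\mathcal S$.*

PROPOSITION 4.2. *Assume (A1), $d\ge2$ and $\dim\mathbb H=\infty$. Each of the following holds on a dense subset of $\mathcal S$:* (a) $R_n\asymp n^{-2s}$; (b) $R_n\asymp n^{-\beta}$; (c) $R_n\gtrsim n^{-1}$ *and* $R_n^{\rm ora}\asymp n^{-2s}$.

For (a), we add a faint copy of the noise in unused directions of $\mathbb H$. The copy is modulated in a way that no additive map can imitate, so it can be recovered and used to cancel the noise.

4.2. *Generic rates.* The covariances constructed for Proposition 4.2 have finite rank. Baire's theorem carries their behavior over to injective ones.

THEOREM 4.1. *Assume (A1), $d\ge2$ and $\dim\mathbb H=\infty$, and let $\omega_n\to\infty$. There is a residual set $\mathcal G\subset\mathcal S$ such that every $\sigma\in\mathcal G$ has the following properties.*

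(i) *$\Sigma(x)$ is injective for all $x$.*

(ii) *$\sup_{m\in\mathcal M}\mathrm E\|\hat m_1-m_1\|_2^2=o(n^{-\beta})$ for one sequence of estimators that does not depend on $\sigma$.*

(iii) *$R_n<\omega_nn^{-2s}$ for infinitely many $n$, and $R_n>n^{-\beta}/\omega_n$ for infinitely many $n$.*

(iv) *For infinitely many $n$, both $R_n>1/(n\omega_n)$ and $R_n^{\rm ora}<\omega_nn^{-2s}$.*

Thus, for a generic covariance, the risk comes arbitrarily close to both ends of the range in Proposition 2.1(i). In particular, no power of $n$ can be gained in (ii). For $s=2$, part (iv) gives $R_n/R_n^{\rm ora}>n^3/\omega_n^2$ along a subsequence. By Proposition 2.1(ii), neither the assumption $d\ge2$ nor $\dim\mathbb H=\infty$ can be dropped.

**5. Discussion.** Our results do not contradict [8], whose oracle is a particular kernel smoother. They show that matching that oracle need not give even the optimal rate. They also complement the noncompactness result in Corollary 3.2 of [8]. The sum-space of additive maps is closed in the usual geometry, but evaluation at the noise-free point can confound infinitely many directions. For $q=2$, it annihilates every additive map of the form $f(x_1,t)-f(t-x_2,t)$.

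The gains depend on the particular covariance. They are not uniform over any class that contains a nonzero homoscedastic Gaussian error, and adding such an error restores the rate $n^{-\beta}$ by Lemma S.2. Genericity is a topological notion and does not say how often these effects occur in data.

All our estimators use $p$, and the estimator (3.1) also uses $\tau$. We do not know whether the rates of Theorem 3.1 can be attained when $\tau$ is unknown. Another open question is whether $n^{2s-1}$ is essentially the largest possible value of $R_n/R_n^{\rm ora}$ for smooth covariances.

## SUPPLEMENTARY MATERIAL

**S.1. Auxiliary lemmas.** Let $c_k(u)=\sqrt2\cos2\pi ku$. We write $h\otimes z$ for the operator $y\mapsto\langle z,y\rangle h$. The Cameron–Martin norm is

$$\|h\|_x=\inf\{\|z\|:\sigma(x)z=h\},$$

where $\sigma(x)$ is any operator with $\sigma(x)\sigma(x)^*=\Sigma(x)$. Suppose that $\|h_r\|_x<\infty$ for all $r$. By the Cameron–Martin theorem [1], observing $\sum_r\xi_rh_r+\epsilon$ given $X=x$ is a Gaussian shift experiment in $\xi$. Its information matrix $\mathcal I$ satisfies $\xi^\top\mathcal I\xi=\|\sum_r\xi_rh_r\|_x^2$.

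LEMMA S.1. *Consider a submodel $m=\sum_{r=1}^D\xi_rg_r$, $\xi\in\mathbb R^D$, with smooth periodic additive maps $g_r$. Let $\mathcal Q$ be the Gram matrix in $L^2$ of the first components $g_{r1}$, and put*

$$A=\operatorname{tr}\mathcal Q>0,\qquad S=\sum_r\Big(\|g_{r0}\|^2+\sum_j|g_{rj}|_s^2\Big).$$

*Suppose that, given the design, the responses can be simulated from*

(a) *a Gaussian shift experiment whose information matrix satisfies $\mathrm E\mathcal I\le I$, and*

(b) *the exact values of $N$ linear functionals of $\xi$, where $N\|\mathcal Q\|\le A/4$.*

*Then $R_n\ge c_0\min(A,A/S)$ for an absolute constant $c_0>0$. If the $g_r$ depend only on $x_1$, the same bound holds for $R_n^{\rm ora}$.*

PROOF. Put $\kappa=120^{-2}$ and $\eta^2=\kappa\min(1,1/S)$, and take the prior $\xi\sim N(0,\eta^2I)$. After (a), the posterior covariance is $(\eta^{-2}I+\mathcal I)^{-1}\le\eta^2I$. By operator convexity of the inverse, its expectation is at least $\eta^2I/2$. Conditioning on (b) subtracts a positive semidefinite matrix of rank at most $N$ and norm at most $\eta^2$. With $A'=\eta^2A$, the Bayes risk for $m_1$ is therefore at least

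$$\eta^2(A/2-N\|\mathcal Q\|)\ge A'/4 .$$

Let $\mathcal E=\{m\in\mathcal M,\ \|m_1\|_2^2\le A'/\sqrt\kappa\}$. Gaussianity gives $\mathrm E\|m_1\|_2^4\le3A'^2$. Markov's inequality then gives $P(\mathcal E^c)\le\eta^2S+3\kappa\le4\kappa$.

Project any estimator onto the ball of squared radius $A'/\sqrt\kappa$. This does not increase its loss on $\mathcal E$. By the Cauchy–Schwarz inequality, its expected loss on $\mathcal E^c$ is at most

$$8A'\sqrt\kappa+4\sqrt3A'\sqrt\kappa\le A'/8 .$$

Hence $R_n\ge A'/8$. $\square$

LEMMA S.2. *Assume (A). Suppose that there is a nonzero smooth periodic map $w:[0,1]\to\mathbb H$ with $\sup_x\|w(x_1)\|_x<\infty$. Then $R_n^{\rm ora}\gtrsim n^{-\beta}$.*

PROOF. Take $g_k=(c/n)^{1/2}c_k(x_1)w(x_1)$ for $k\le K=\lceil n^{1/(2s+1)}\rceil$. For small $c$, we have $\mathrm E\mathcal I\le I$ with $N=0$. By the Riemann–Lebesgue lemma, $\|c_kw\|_2\to\|w\|_2$ and $\int c_kw\to0$. So $A\asymp K/n$. By Leibniz's rule, $S\lesssim K^{2s+1}/n\lesssim1$. Now apply Lemma S.1. $\square$

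LEMMA S.3. *Let $r_n>0$ satisfy $r_{\lfloor n/2\rfloor}\le3^{2s}r_n$ for $n\ge2$. If finite numbers $\rho_n$ satisfy $\rho_n\le Cr_n+\frac12\,3^{-2s}\rho_{\lfloor n/2\rfloor}$ for all large $n$, then $\rho_n\lesssim r_n$.*

PROOF. The ratios $y_n=\rho_n/r_n$ satisfy $y_n\le C+y_{\lfloor n/2\rfloor}/2$ for large $n$. They are therefore bounded. $\square$

Below, $\rho_n$ denotes the minimax risk for the whole map $m$ in the loss $\|\cdot\|_2^2$, over $\mathcal M$ or over the oracle subclass as appropriate. The components of an additive map are orthogonal. Hence $\rho_n\le d+1$, and $\rho_n$ bounds the corresponding risk for $m_1$.

**S.2. Proof of Proposition 2.1.** (i) The average of $e_{-k}(X_{ij})Y_i/p(X_i)$ is unbiased for the $k$th coefficient of $m_j$ when $k\ne0$, and for $m_0$ when $k=0$. Its variance is at most $C/n$. Truncation at $|k|\le n^{1/(2s+1)}$ gives $\rho_n\lesssim n^{-\beta}$.

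For the lower bound, take $g_k=c_k(x_1)h$ for $k\le4n$, with $\|h\|=1$. Reveal the $n$ numbers $\langle m(X_i),h\rangle$. Lemma S.1 applies with $\mathcal I=0$, $N=n$, $A=4n$ and $S\le(4n)^{2s}A$.

(ii) Fix $h\ne0$. If $\dim\mathbb H<\infty$, then $\Sigma\ge cI$ by compactness, and Lemma S.2 applies with $w=h$. If $d=1$, it applies with $w(x)=\psi(x)\Sigma(x)h$, where $\psi\neq0$ is smooth and supported in $(0,1)$. Indeed, $\|\Sigma(x)h\|_x^2=\langle\Sigma(x)h,h\rangle$.

(iii) The risk of such an estimator is

$$\mathrm E\Big\|\sum_iw_i\,m(X_i)-m_1\Big\|_2^2+\mathrm E\sum_i\|w_i\|_2^2\operatorname{tr}\Sigma(X_i).$$

This is at least its risk under the constant covariance $c\,h\otimes h$, where $\|h\|=1$ and $c=\inf_x\operatorname{tr}\Sigma(x)$. Apply Lemma S.2 to that covariance. $\square$

**S.3. Proof of Theorem 3.1: upper bounds.** For $q=1$, use Proposition 2.1(i). Let $q\ge2$.

For every $j$, the map $x\mapsto(x_j,\tau(x))$ sends Lebesgue measure to Lebesgue measure. So $F_g$ is defined almost everywhere for each square integrable additive $g$, and $\|F_g\|_2^2\le(d+1)\|g\|_2^2$.

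The Fejér means of an integrable function converge to it almost everywhere. Also, the series defining $Z_i(\tau(X_i))$ converges almost surely. Hence the Fejér means of $Y_i$ at $\tau(X_i)$ converge almost surely to $F_m(X_i)$. This makes (3.1) a statistic.

Use $\lfloor n/2\rfloor$ observations for the pilot and $N=\lceil n/2\rceil$ for the update. Condition on the pilot, and put

$$\Delta=m-\tilde m,\qquad \delta_l=\int|\langle\Delta(x),e_l\rangle|^2dx,$$

so that $\sum_l\delta_l=\|\Delta\|_2^2$. The mean of $D_\iota$ is $\theta_\iota-\tilde\theta_\iota$. The mean of $E_\iota$ is the same, plus $\theta_{\iota'}-\tilde\theta_{\iota'}$ if $\iota$ has a twin. Thus $\hat\theta_\iota$ is unbiased for $|k|\le K$, and the total squared bias is at most $dK^{-2s}$. Moreover,

$$\operatorname{Var}D_\iota\le C(\lambda_{|l|}+\delta_l)/n\quad(l\ne0),\qquad \operatorname{Var}E_\iota\le C\|\Delta\|_2^2/n .$$

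There are at most $(2d+1)K$ pairs $(j,k)$ with $|k|\le K$. The first line of (3.1) therefore contributes at most $CK\{\Lambda(L)+\|\Delta\|_2^2\}/n$ to the risk. All the terms $E_\iota$ together contribute at most $CKL\|\Delta\|_2^2/n$.

In the last line of (3.1), we have $|k+l|>|k|/2$. So the last two lines use only those $D_{(j,k,l)}$ with $j\in\{1,2\}$ and $1\le|k|\le\min(K,2|l|)$, each at most twice. These contribute at most

$$\frac Cn\Big\{\sum_{l\ge1}\min(l,K)\lambda_l+K\|\Delta\|_2^2\Big\}.$$

Averaging over the pilot, we get

$$\rho_n\le C\Big\{K^{-2s}+\frac Kn\Lambda(L)+\frac1n\sum_{l\ge1}\min(l,K)\lambda_l\Big\}+C\frac{KL}n\rho_{\lfloor n/2\rfloor}.$$

The sum is absent when there are no twins, that is, for $q\ge3$ and for the oracle.

Let $L$ and $K_b$ attain the infima defining $a_n$ and $b_n$ within a factor of two. Since $a_n,b_n\to0$, we have $L\ge1$ for large $n$, $L/n\to0$ and $K_b\to\infty$. Fix $\delta>0$ with $C\delta\le3^{-2s}/2$. Take $K=\delta n/L$ when there are no twins, and $K=\min(\delta n/L,K_b)$ otherwise. Lemma S.3 then applies with $r_n=a_n$ and $r_n=a_n+b_n$, respectively. $\square$

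**S.4. Proof of Theorem 3.1: lower bounds.** Let $q=1$ and take $w(x_1)=\sin2\pi(\cdot-x_1)$. This is the change in $\epsilon$ produced by shifting $(\xi_1,\xi_1')$ by $(2\lambda_1)^{-1/2}(-\sin2\pi x_1,\cos2\pi x_1)$. So $\|w(x_1)\|_x^2\le1/(2\lambda_1)$, and Lemma S.2 proves (i).

Now let $q\ge2$, and write $h^\circ=h-\int_{\mathbb T}h$. When $m$ is a trigonometric polynomial,

$$Y_i^\circ=m(X_i)^\circ+Z_i,\qquad Y_i=Y_i^\circ+F_m(X_i)-Y_i^\circ(\tau(X_i)),$$

where the last term is the almost sure limit of the Fourier series. The responses are thus determined by the Gaussian shift observations $Y_i^\circ$ and the $n$ noiseless values $F_m(X_i)$. The squared Cameron–Martin norm of $Z$ is $\sum_{l\ne0}|h_l|^2/\lambda_{|l|}$.

*The bound $R_n^{\rm ora}\gtrsim a_n$.* For integers $K$ and $L\le L'$ with $KL\ge4n$, take

$$g_{kl}(x)(t)=\Big(\frac{\lambda_{\max(l,L)}}{c_pn}\Big)^{1/2}c_k(x_1)c_l(t),\qquad 1\le k\le K,\quad 1\le l\le L' .$$

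Orthogonality, the bound $p\le c_p$ and $\lambda_{\max(l,L)}\le\lambda_l$ give $\mathrm E\mathcal I\le I$. Also,

$$A=\frac K{c_pn}\sum_{l\le L'}\lambda_{\max(l,L)},\qquad n\|\mathcal Q\|=\frac{\lambda_L}{c_p}\le\frac{nA}{KL}\le\frac A4,\qquad S\le K^{2s}A .$$

Apply Lemma S.1 with $N=n$ and let $L'\to\infty$. This gives

$$R_n^{\rm ora}\ge c\min\Big\{\frac Kn\sum_{l\ge L}\lambda_l,\ K^{-2s}\Big\}.$$

Define $L_0$ by $(L_0/n)^{2s}=a_n/2$. Then $\Lambda(L_0)/L_0\ge a_n/2$, and $L_0\le n$ for large $n$. Choosing $L=\lceil L_0\rceil$ and $K=\lceil4n/L_0\rceil\le5n/L_0$ proves the bound.

*The bound $R_n\gtrsim b_n$ for $q=2$.* For $1\le k\le K$ and $k\le l\le L'$, take

$$g_{kl}(x)(t)=\Big(\frac{\lambda_l}{c_pn}\Big)^{1/2}\big\{\cos2\pi(kx_1-lt)-\cos2\pi(kx_2+(l-k)t)\big\}.$$

These maps vanish at $t=x_1+x_2$, so we may take $N=0$. The cosines that occur are mutually orthogonal in $L^2(dx\,dt)$, and each has a single absolute frequency in $t$.

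Integrated over $x$, the squared Cameron–Martin norm of the first cosine is $1/(2\lambda_l)$. That of the second is $1/(2\lambda_{l-k})\le1/(2\lambda_l)$ when $l>k$. When $l=k$, the second cosine is constant in $t$ and does not enter $Y_i^\circ$. Hence $\mathrm E\mathcal I\le I$. Furthermore,

$$A=\frac1{2c_pn}\sum_{l\le L'}\min(l,K)\lambda_l,\qquad S\le2K^{2s}A .$$

Lemma S.1 with $L'\to\infty$ gives

$$R_n\ge c\min\Big\{\frac1n\sum_{l\ge1}\min(l,K)\lambda_l,\ K^{-2s}\Big\}.$$

For $K=\lceil(b_n/2)^{-1/(2s)}\rceil$, both terms are at least $cb_n$. Together with $R_n\ge R_n^{\rm ora}$, these bounds complete the proof. $\square$

**S.5. Proof of Proposition 4.1.** The idea is that a small random perturbation of $m_1$ can mask a small change in the covariance.

Fix $n$ and $\eta\in(0,1)$. Let $\sigma,\sigma'\in\mathcal S$, with covariances $\Sigma,\Sigma'$, and put $\Delta=\sigma-\sigma'$. Sobolev's inequality applied to $x\mapsto\Delta(x)^*h$ gives, for every $x$,

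$$\Delta(x)\Delta(x)^*\le D:=C\sum_{|a|\le d}\int(\partial^a\Delta)(\partial^a\Delta)^*,\qquad \operatorname{tr}D\le C\|\Delta\|_{C^d}^2 .$$

By convexity of the squared norm,

$$(1-\eta)^2\Sigma(x)\le\Sigma'(x)+D/\eta. \tag{S.1}$$

The matrix $\Phi=(c_k(X_{i1}))_{i,k\le n}$ is almost surely nonsingular, because its determinant is a nonzero analytic function of the design. Choose $\nu>0$ such that the event $\mathcal E=\{\Phi\Phi^\top\ge\nu I\}$ has probability at least $1-\eta$.

Let $\zeta(x_1)=\sum_{k\le n}\gamma_kc_k(x_1)$, where the $\gamma_k$ are independent $N(0,D/(\nu\eta))$ elements of $\mathbb H$, independent of the design. Then

$$\mathrm E|\zeta|_s^2\le n^{2s+1}\operatorname{tr}D/(\nu\eta).$$

So $P(|\zeta|_s>\eta)\le\eta$ whenever $\|\Delta\|_{C^d}$ is below a threshold that depends only on $n,\eta,s,d$ and $p$.

Suppose that the data come from $(m,\sigma)$ with $m\in\mathcal M$. On $\mathcal E$, add to $((1-\eta)Y_i)_{i\le n}$ a conditionally independent centered Gaussian element of $\mathbb H^n$ with covariance

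$$\operatorname{diag}\big(\Sigma'(X_i)-(1-\eta)^2\Sigma(X_i)\big)+\Phi\Phi^\top\otimes D/(\nu\eta).$$

The last product is the Kronecker product, and the whole operator is nonnegative by (S.1). Given the design, the result has the law of a sample from $(m',\sigma')$ with the random map $m'=(1-\eta)m+\zeta$.

Apply to it any estimator for $\sigma'$ with values in the unit ball of $L^2$, and output zero off $\mathcal E$. If $|\zeta|_s\le\eta$, then $m'\in\mathcal M$ and $\|m_1'-m_1\|_2\le2\eta$. In that case the losses for $m_1$ and $m_1'$ differ by at most $8\eta$. The loss never exceeds $4$, and it is at most $1$ off $\mathcal E$. Therefore

$$R_n(\sigma)\le R_n(\sigma')+13\eta .$$

The roles of $\sigma$ and $\sigma'$ can be exchanged. Since $\zeta$ affects only the first component, the same proof applies to $R_n^{\rm ora}$. $\square$

**S.6. Proof of Proposition 4.2.** We first show that noise which can be cancelled does not affect the rate.

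LEMMA S.4. *Assume (A). Let $T$ be a continuous map from $[0,1]^d$ to the bounded operators on $\mathbb H$ with $T(X)\epsilon=0$ almost surely. If $\|Tg\|_2\ge c\|g\|_2$ for all additive $g$, then $R_n\lesssim n^{-2s}$. If the inequality holds for all $g$ depending only on $x_1$, then $R_n^{\rm ora}\lesssim n^{-2s}$.*

PROOF. Let $\mathcal A_K$ be the space of additive maps whose components are trigonometric polynomials of degree at most $K$. The orthogonal projection $\Pi$ onto $\mathcal A_K$ has a real kernel $k_K$ with $\int k_K(x,y)^2dx\le(2d+1)K$. The operator $G=\Pi T^*T$ on $\mathcal A_K$ satisfies $\|G^{-1}\|\le c^{-2}$.

Take a pilot based on $\lfloor n/2\rfloor$ observations, and let $\tilde m$ be its projection onto $\mathcal A_K$. Projecting increases the squared error by at most $dK^{-2s}$. With the other $N$ observations, put

$$\hat m=\tilde m+G^{-1}\frac1N\sum_i\frac{k_K(\cdot,X_i)}{p(X_i)}\,(T^*T)(X_i)\{Y_i-\tilde m(X_i)\}.$$

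The errors drop out of this formula. Its conditional mean is $\Pi m+G^{-1}\Pi T^*T(m-\Pi m)$, and its conditional variance is at most $CK\|m-\tilde m\|_2^2/n$. For $1\le K\le n$, it follows that

$$\rho_n\le CK^{-2s}+C(K/n)\rho_{\lfloor n/2\rfloor}.$$

Take $K=\delta n$ with $\delta$ small and use Lemma S.3. For the oracle, use maps of $x_1$ only. $\square$

Fix $\sigma\in\mathcal S$. Each derivative of $\sigma$ has compact range in the Hilbert–Schmidt norm. Hence $P\sigma P\to\sigma$ in $\mathcal S$ as finite-rank orthogonal projections $P$ increase to $I$. It thus suffices to approximate $\sigma_0=P\sigma P$ for a fixed $P\neq0$. Let $z$ be a unit vector with $Pz=0$. Each construction below converges to $\sigma_0$ as $\alpha\downarrow0$. The bounds not proved below come from Proposition 2.1(i).

*Part* (b). For $h\ne0$, take $\sigma_0+\alpha h\otimes z$. Then $\|h\|_x\le1/\alpha$ for all $x$, and Lemma S.2 applies.

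*Part* (a). Put $M=2(d+1)$. Let $\varphi_1,\dots,\varphi_{2M}$ be the functions $M^{-1/2}\cos2\pi ru$ and $M^{-1/2}\sin2\pi ru$ for $1\le r\le M$. Since $\dim\mathbb H=\infty$, there are operators $U_r$ with $U_r^*U_{r'}=\delta_{rr'}P$ and $PU_r=0$. Define

$$Q=\sum_rU_rU_r^*,\qquad U(x)=\sum_r\varphi_r(x_1+x_2)U_r,$$

$$\sigma_1=\sigma_0+\alpha U,\qquad T=I-\alpha^{-1}\sigma_1U^* .$$

Here $Q$ is an orthogonal projection with $QP=0$. We have $U^*U=P$, $U^*\sigma_1=\alpha P$ and $\sigma_1P=\sigma_1$. Hence $T\sigma_1=0$.

Given any single coordinate $x_j$, the sum $x_1+x_2$ is uniform modulo one under Lebesgue measure. So $\int UU^*dx_{-j}=Q/(2M)$, where $x_{-j}$ denotes the other coordinates. For additive $g$, it follows that

$$\|U^*g\|_2^2\le(d+1)\sum_{j=0}^d\|U^*g_j\|_2^2=\tfrac14\|Qg\|_2^2 .$$

Since $QT=Q-UU^*$, we get

$$\|Tg\|_2\ge\|Qg\|_2-\|U^*g\|_2\ge\|U^*g\|_2 .$$

The identity $g=Tg+\alpha^{-1}\sigma_1U^*g$ now gives $\|g\|_2\le C\|Tg\|_2$. Lemma S.4 proves (a) for $\sigma_1$.

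*Part* (c). Let $h_1,h_2$ be orthonormal vectors, orthogonal to the range of $P+Q$, and let $P'$ project onto their span. Put

$$a(u)=\cos(2\pi u)h_1+\sin(2\pi u)h_2,\qquad w(x)=a(x_1)+a(x_2).$$

Let $w^\perp$ be $w$ rotated by a right angle in this plane. Define

$$\sigma_2=\sigma_1+\alpha w\otimes z,\qquad T_2=T(I-P')+h_1\otimes w^\perp .$$

Then $T_2\sigma_2=0$, and the two summands of $T_2$ have orthogonal ranges. For every $h$ and $x_1$, we have $\int\langle w^\perp(x),h\rangle^2dx_{-1}\ge\|P'h\|^2/2$. So, for $g$ depending only on $x_1$,

$$\|T_2g\|_2^2\ge c\|(I-P')g\|_2^2+\tfrac12\|P'g\|_2^2 .$$

Lemma S.4 gives $R_n^{\rm ora}\lesssim n^{-2s}$.

On the other hand, $\alpha w(x)=\sigma_2(x)z$ is additive and has Cameron–Martin norm at most one. Apply Lemma S.1 to the single map $n^{-1/2}\alpha w$, with $N=0$, $A=\alpha^2/n$ and $S=2\alpha^2/n$. This gives $R_n\gtrsim n^{-1}$. $\square$

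**S.7. Proof of Theorem 4.1.** It suffices to show that each property holds on a residual set.

*Part* (i). For $h\in\mathbb H$ and $\eta>0$, consider the set of $\sigma$ such that, for every $x$, some $y$ satisfies $\|\sigma(x)y-h\|<\eta$. By compactness of the cube, finitely many $y$ suffice, so this set is open. It is dense because it contains the maps $\sigma_0+\alpha h\otimes z$ of S.6. Intersect over countable dense sets of $h$ and $\eta$. On the intersection, every $\sigma(x)$ has dense range, so every $\Sigma(x)$ is injective.

*Parts* (iii) *and* (iv). Each of the three assertions is given by strict inequalities. For fixed $n$, it therefore defines an open set $O_n\subset\mathcal S$ by Proposition 4.1. By Proposition 4.2 and $\omega_n\to\infty$, the union $\bigcup_{n\ge n_0}O_n$ is dense for every $n_0$. The intersection of these unions is residual.

*Part* (ii). For the maps $\sigma_1$ and $T$ of S.6, put

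$$B(x_1)=\alpha^{-1}\int\sigma_0U^*dx_{-1}.$$

Since $B=PBQ$, we have $B^2=0$ and $QB=0$. Hence

$$\bar T(x_1):=\int T\,dx_{-1}=\Big(I-\frac Q{2M}\Big)\big(I-B(x_1)\big)$$

has a uniformly bounded inverse. The bounded map $V=\bar T^{-1}T$ satisfies $V\sigma_1=0$ and $\int V\,dx_{-1}=I$.

Choose a dense sequence of such maps $\sigma_1$ in $\mathcal S$, and let $V_1,V_2,\dots$ be the corresponding maps $V$. The functions $v_r(\sigma)=\mathrm E\|V_r(X)\epsilon\|^2$ are continuous on $\mathcal S$. So $\{\sigma:\inf_rv_r(\sigma)=0\}$ is a dense countable intersection of open sets. We construct an estimator with risk $o(n^{-\beta})$ on this set.

Let $n'=\lceil\sqrt n\rceil$. From the first $n'$ observations, compute the series estimator of S.2 and project it onto the closed convex set $\mathcal M$. The resulting pilot $\tilde m$ is uniformly bounded and satisfies $\mathrm E\|\tilde m-m\|_2^2\lesssim n^{-1/3}$.

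Consider the indices $r\le\log n$ with $\sup_x\|V_r(x)\|\le\log n$. Let $\hat v_r$ be the average of $\|V_r(X_i)\{Y_i-\tilde m(X_i)\}\|^2$ over the next $n'$ observations. Let $\bar v_r$ be its conditional mean given the pilot. The residuals have bounded fourth moments, so $\Delta_n=\max_r|\hat v_r-\bar v_r|$ satisfies

$$\mathrm E\Delta_n\lesssim n^{-1/4}\log^3n .$$

Let $\hat r$ minimize $\hat v_r$, and set

$$\hat v=\hat v_{\hat r}+1/\log n,\qquad K=(n/\hat v)^{1/(2s+1)},\qquad V=V_{\hat r}.$$

For each fixed $r$, we have $\mathrm E\hat v\le v_r+o(1)$ uniformly over $\mathcal M$. Thus $\mathrm E\hat v\to0$ uniformly when $\inf_rv_r=0$.

For $k\ne0$, define

$$V^{[k]}(x_{-1})=\int_0^1e_{-k}(u)V(u,x_{-1})\,du,\qquad \Psi_k(x)=e_{-k}(x_1)V(x)-V^{[k]}(x_{-1}).$$

Then $\int\Psi_k\,dx_1=0$ and $\int\Psi_k\,dx_{-1}=e_{-k}(x_1)I$. For $0<|k|\le K$, add to the $k$th coefficient of $\tilde m_1$ the average of

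$$\Psi_k(X_i)\{Y_i-\tilde m(X_i)\}/p(X_i)$$

over the remaining observations. Set all other coefficients to zero. By the two integral identities, the retained coefficients are conditionally unbiased.

Bessel's inequality gives $\sum_k\|V^{[k]}(x_{-1})h\|^2\le\|h\|^2\log^2n$. The conditional risk of the resulting estimator is therefore at most

$$K^{-2s}+C\,\frac{K\bar v_{\hat r}+\log^2n}n .$$

Now use $\bar v_{\hat r}\le\hat v+\Delta_n$, the identity $K\hat v/n=K^{-2s}=(\hat v/n)^\beta$ and the bound $K\le(n\log n)^{1/(2s+1)}$. By Jensen's inequality, the risk is at most

$$Cn^{-\beta}\big\{(\mathrm E\hat v)^\beta+\log n\cdot\mathrm E\Delta_n\big\}+Cn^{-1}\log^2n .$$

This is $o(n^{-\beta})$ uniformly over $\mathcal M$. $\square$

## REFERENCES

[1] BOGACHEV, V. I. (1998). *Gaussian Measures.* Amer. Math. Soc., Providence, RI.

[2] DELAIGLE, A. and HALL, P. (2012). Achieving near perfect classification for functional data. *J. R. Stat. Soc. Ser. B* **74** 267–286.

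[3] EFROMOVICH, S. (2013). Nonparametric regression with the scale depending on auxiliary variable. *Ann. Statist.* **41** 1542–1568.

[4] FAN, J., HÄRDLE, W. and MAMMEN, E. (1998). Direct estimation of low-dimensional components in additive models. *Ann. Statist.* **26** 943–971.

[5] FILLMORE, P. A. and WILLIAMS, J. P. (1971). On operator ranges. *Adv. Math.* **7** 254–281.

[6] HOROWITZ, J., KLEMELÄ, J. and MAMMEN, E. (2006). Optimal estimation in additive regression models. *Bernoulli* **12** 271–298.

[7] JEON, J. M., LEE, Y. K., MAMMEN, E. and PARK, B. U. (2022). Locally polynomial Hilbertian additive regression. *Bernoulli* **28** 2034–2066.

[8] JEON, J. M. and PARK, B. U. (2020). Additive regression with Hilbertian responses. *Ann. Statist.* **48** 2671–2697.

[9] JEON, J. M., PARK, B. U. and VAN KEILEGOM, I. (2021). Additive regression for non-Euclidean responses and predictors. *Ann. Statist.* **49** 2611–2641.

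[10] JIRAK, M., MEISTER, A. and ROHDE, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.

[11] KRIEG, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.* **49** 385–403.

[12] MAMMEN, E., LINTON, O. and NIELSEN, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

[13] NOVAK, E. (1992). Optimal linear randomized methods for linear operators in Hilbert spaces. *J. Complexity* **8** 22–36.

[14] PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16** 120–133.

[15] STONE, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

[16] WASILKOWSKI, G. W. and WOŹNIAKOWSKI, H. (2007). The power of standard information for multivariate approximation in the randomized setting. *Math. Comp.* **76** 965–988.
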